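# Learning to Charge the Monopoly Price: Where Q-Learning Firms Lock In on a Fine Price Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent $Q$-learning firms are known to lock in supracompetitive prices with positive probability. We ask which prices they reach with probability close to one. Any number of firms choose from a fine price grid and condition on the previous price profile. We prove that each firm ends up near a price that maximizes its best-case profit. In Bertrand competition with an arbitrarily small share of loyal customers, this is the monopoly price. The result holds in two regimes. In the first, patient firms start from any table in a range of pessimistic values and try every price many times in every state before turning greedy. In the second, firms with any discount factor start from the zero table and explore at a low temperature, possibly with no deadline. For this regime we also identify the limiting law of the whole price path. The high prices come from the selection of overestimated action values and need no punishments.

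## 1 Introduction

Simulations by Waltman and Kaymak (2008), Calvano et al. (2020) and Klein (2021) show that $Q$-learning firms regularly earn supracompetitive profits. Chica, Guo and Lerman (2025) proved that this can happen with $n$ firms, an arbitrary price grid and one period of memory. Their firms experiment by softmax until a deadline and are greedy afterwards. From the zero table, they lock in a given common price with positive probability. With $m$ prices, however, the lower bound is at most $m^{-2n}$, and the argument also applies to a profitable competitive price. Four questions remain:

1. Do high prices emerge with probability close to one, and how high are they?
2. Do they emerge when the firms have tried undercutting many times and forgotten their initial table?
3. What is the distribution of the long-run outcome, price cycles included?
4. Are the high prices protected by punishments?

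We answer these questions for fine price grids. Call the *best-case profit* of a price the most it can earn against any prices of the rivals. We show that each firm settles near a price with the highest best-case profit. It prices as if its rivals were harmless.

The main result, Theorem 1, concerns long experimentation at a high temperature. Every entry of every table is revised many times against almost uniformly random rivals. One might expect each firm to learn a best response to such rivals. In a Bertrand market with unit demand, this would give about $1/n$ of the monopoly markup. But the greedy price maximizes over many noisy estimates. On a fine grid, the largest estimate belongs to a price that was recently tried unusually often and was unusually lucky. Luck pays most at the monopoly price. The industry then earns almost the full monopoly profit, for every $n$, with probability tending to one.

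Theorems 2 and 3 concern low temperatures. There the price path converges in law to a process that ends on a cycle of a random map. On a fine grid that cycle again consists almost entirely of best-case prices, for every discount factor.

We know of no earlier proof that independent tabular $Q$-learners with memory reach near-monopoly profits with probability tending to one in an $n$-firm market. The results are asymptotic, and Section 7 states their limits.

### Related Literature

The algorithm is that of Chica, Guo and Lerman (2025). We use their observation that a pessimistic table preserves whatever is ranked first, and their product bound for repeated softmax choices. Our work is to determine what is ranked first.

For learners with memory, Askenazi-Golan et al. (2024) prove a folk theorem based on local convergence. Bertrand et al. (2025) obtain cooperation in the prisoner's dilemma when the players share one optimistic table. Liu, Xu and Zhao (2026) give conditions under which cooperation in that game has positive limiting frequency for independent learners. Wang and Wu (2026) obtain near-monopoly profits for a different rule, based on testing beliefs.

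For learners without memory, Banchio and Mantegazza (2022) study cooperative cycles in a fluid limit. Dolgopolov (2024) and Xu and Zhao (2026) characterize stochastically stable outcomes, and the latter find that competition is selected in Bertrand games. Lambin (2024) studies random exploration followed by greedy play, a protocol close to that of Theorem 1. He attributes high prices to simultaneous experiments, which play no role here. Moraes and De Losso (2026) find in simulations that finer grids lower prices when the training budget is fixed. Our budget grows with the table.

The upward bias of a maximum of estimates is well known (Thrun and Schwartz, 1993; Smith and Winkler, 2006; van Hasselt, 2010). We determine which action this bias selects in a game. Our counting of rare histories follows the random energy model of Derrida (1981). The low-temperature proof uses Rubin's exponential clocks (Davis, 1990).

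### Structure of the Rest of the Paper

Section 2 sets out the model. Sections 3 and 4 treat the two regimes, and Section 5 studies the learned strategies. Section 6 discusses policy and extensions, and Section 7 concludes. The proofs are in Appendices A and B.

## 2 A Model of Repeated Pricing with Q-Learning

**Prices and profits.** There are $n\ge2$ firms. The price range is rescaled to $[0,1]$, and $\mathcal A$ is a grid of $m$ equally spaced prices covering it. Firm $i$ has a profit function $\pi^i:[0,1]^n\to\mathbb R$ that does not depend on $m$.

**Assumption 1.** There is $\kappa>0$ such that the following hold for every firm $i$.

(i) $\kappa\le\pi^i\le1$.

(ii) For every $\varepsilon>0$, the set $\{\pi^i>1-\varepsilon\}$ has nonempty interior.

(iii) Partition $[0,1]$ into $J$ equal intervals, and hence $[0,1]^n$ into cubes. For all $\omega,\theta>0$, all large $J$ and each interval of own prices, $\pi^i$ oscillates by more than $\omega$ on at most a fraction $\theta$ of the $J^{n-1}$ cubes over that interval.

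Any positive continuous profit function satisfies the assumption once it is divided by its maximum.

**Best-case profit.** Let $\Pi^i(a)=\sup_{p^{-i}}\pi^i(a,p^{-i})$. A price $a$ is *$\varepsilon$-monopolistic* for firm $i$ if $\Pi^i(a)>1-\varepsilon$. A profile is $\varepsilon$-monopolistic if each of its prices is.

**Example 1 (Bertrand competition).** Let $R(a)>0$ be the industry profit at price $a$. Suppose that $R$ is continuous, with maximum $R^M$ at a unique price $p^M>0$. A share $\ell\in(0,1)$ of customers is loyal and is divided equally among the firms. The others buy at the lowest price, so firm $i$ earns
$$R(p^i)\left[\frac{\ell}{n}+(1-\ell)\frac{\mathbf 1\{p^i=\min_k p^k\}}{|\arg\min_k p^k|}\right].$$
After division by $R^M(\ell/n+1-\ell)$, Assumption 1 holds. For (iii), note that the bracket is constant on a cube unless some rival's interval equals that of firm $i$.

If $\ell R^M\le R(0)$, the lowest common price is a one-stage Nash equilibrium. In contrast, an $\varepsilon$-monopolistic price satisfies $R(a)>(1-\varepsilon)R^M$. Total profit is a weighted average of the numbers $R(p^i)$, so it exceeds $(1-\varepsilon)R^M$ at every $\varepsilon$-monopolistic profile.

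**Example 2 (Differentiated products).** If profits increase in the rivals' prices, $\Pi^i$ is maximized at the best response to the highest prices. For the logit duopoly and price range of Calvano et al. (2020), this is about $1.68$ in their units. The Nash price is $1.47$ and the cartel price is $1.92$.

**Algorithm 1** (Chica, Guo and Lerman, 2025). Fix a learning rate $\alpha\in(0,1)$, a discount factor $\delta\in(0,1)$, temperatures $\beta_t>0$, a deadline $T$ and any $p_0\in\mathcal A^n$. The state at time $t\ge1$ is $s_t=p_{t-1}$. Firm $i$ has its own table $Q^i_t:\mathcal A^n\times\mathcal A\to\mathbb R$, and we write $V^i_t(s)=\max_aQ^i_t(s,a)$.

(a) For $t<T$, firm $i$ draws $p^i_t=a$ with probability proportional to $\exp(Q^i_t(s_t,a)/\beta_t)$, independently of its rivals.

(b) For $t\ge T$, it chooses a maximizer of $Q^i_t(s_t,\cdot)$.

(c) At every time it revises only the entry it has used:
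$$Q^i_{t+1}(s_t,p^i_t)=(1-\alpha)Q^i_t(s_t,p^i_t)+\alpha\big[\pi^i(p_t)+\delta V^i_t(p_t)\big].$$

We call the term in brackets the *target*.

## 3 Emergence after Long Experimentation

A table has $m^{n+1}$ entries. We write
$$\alpha=\frac{\gamma}{\log m},\qquad T=\left\lceil\frac{\Lambda m^{n+1}}{\alpha}\right\rceil. \tag{1}$$
Thus $\gamma$ measures how fine the grid is, given the learning rate. The average entry is revised $\Lambda/\alpha$ times before the deadline, which leaves a weight of about $e^{-\Lambda}$ on its initial value.

**Theorem 1 (Monopolistic prices after long experimentation).** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. There is $\gamma_0$ such that, for each $\gamma\ge\gamma_0$, there is a constant $C$ with the following property. Let $\delta$ and $\Lambda$ satisfy*
$$C\log\frac{e}{1-\delta}\ \le\ \Lambda\ \le\ \frac{1}{C(1-\delta)}. \tag{2}$$
*Then there is $\beta_0$, independent of $m$, such that the following holds. Suppose that firms follow Algorithm 1 with (1), with temperatures $\beta_t\ge\beta_0$, and with any initial tables whose entries lie in $[0,\kappa/(4(1-\delta))]$. With probability tending to one as $m\to\infty$, uniformly over these choices:*

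*(a) every entry of every table is revised at least $\Lambda/(3\alpha)$ times before the deadline;*

*(b)* $\displaystyle\liminf_{H\to\infty}\frac1H\,\big|\{t\le H:\ p_t\text{ is }\varepsilon\text{-monopolistic}\}\big|\ \ge\ 1-\varepsilon.$

**Corollary 1.** *In Example 1, under the hypotheses of Theorem 1, long-run average industry profit is at least $(1-\varepsilon)^2R^M$ with probability tending to one. This holds for any number of firms.*

The range (2) is nonempty for patient firms and allows $\Lambda$ to be arbitrarily large. Its lower bound gives the firms time to forget their initial rankings. Its upper bound ensures that the common level of their values is still rising at the deadline.

The theorem covers the zero table, random tables, and tables that rank the competitive price first in every state. By part (a), every firm tries every possible price cut many times in every state. This answers questions 1 and 2.

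The proof, in Appendix A, has three steps.

1. Different states contain almost the same collection of lucky and unlucky histories. Almost all states therefore acquire nearly the same value, although the firms' estimates feed back on one another.
2. This common value keeps rising, so an entry falls behind unless it is revised often. The top entry needs a very rare burst of revisions. Compared with that burst, a final run of best-case profits costs little probability. Hence the top entry belongs to a monopolistic price.
3. Some states are exceptions, and greedy play might be attracted to them. We show that no cycle available to greedy play contains many of them.

## 4 Emergence at Low Temperature

At low temperatures the firms commit to prices without waiting for a deadline. We first describe the limit process.

**The score process.** Fix $\eta>0$. Each firm gives every price the initial score $z^i(a)=0$. In each round the firms independently draw prices with probabilities proportional to $e^{z^i(a)}$. Firm $i$ then adds $\eta\pi^i(p)$ to the score of the price it drew. Almost surely one profile is eventually repeated forever (Appendix B.1). Let $\nu_{m,\eta}$ be its law.

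**The limit market.** Attach an independent score process to each state. At its $k$th visit to $s$, the market charges the profile from round $k$ of the process at $s$. Let $\Phi(s)$ be the eventual profile of that process. The values of the map $\Phi$ are independent with law $\nu_{m,\eta}$, and the market eventually follows a cycle of $\Phi$.

**Theorem 2 (Limiting law of the price path).** *Let Assumption 1 hold. Fix $m$, $\eta>0$ and $\delta\in(0,1)$, and start from zero tables. Let $\alpha\to0$ and $T\to\infty$, where $T=\infty$ is allowed. Suppose that $\beta_t$ is nonincreasing in $t$, that $\alpha/\beta_t\to\eta$ for each fixed $t$, and that*
$$\sum_{t<T}e^{-\kappa/(4\beta_t)}\to0. \tag{3}$$
*Then the law of the infinite path $(p_t)_{t\ge1}$ converges in total variation to that of the limit market.*

The hypotheses allow the constant temperature $\alpha/\eta$ with $T\le e^{\eta\kappa/(8\alpha)}$. They also allow $T=\infty$ with geometric cooling, $\beta_t=(\alpha/\eta)e^{-\alpha t}$, or logarithmic cooling, $\beta_t=\alpha/(\eta\log(e+\alpha t))$.

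**Theorem 3 (Monopolistic prices at low temperature).** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. Let $m\to\infty$, with $\eta\log m\to\infty$ and $\eta/\log m\to0$. Then the $\nu_{m,\eta}$-probability of an $\varepsilon$-monopolistic profile tends to one. Moreover, with probability tending to one, such profiles make up at least a fraction $1-\varepsilon$ of every cycle of $\Phi$.*

Any fixed ratio $\eta$ of learning rate to temperature is allowed. Taking the grid fine and then $\alpha$ small gives the conclusion of Corollary 1 for every discount factor.

These results answer question 3 in this regime. They also separate two outcomes that a positive-probability bound treats alike. The limit market can lock in a profile $p$ only if $\Phi(p)=p$. In Example 1, the probability of competitive lock-in therefore tends to zero.

## 5 Strategies behind the High Prices

We now turn to question 4.

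**Proposition 1 (Most deviations go unpunished).** *Under the hypotheses of Theorem 1, the following holds with probability tending to one. For every firm $i$ and every $p^{-i}\in\mathcal A^{n-1}$, all but $\varepsilon m$ prices $a$ have this property: whenever the state is $(a,p^{-i})$ after the deadline, all rivals of $i$ charge $\varepsilon$-monopolistic prices. This remains true whatever firm $i$ does after the deadline.*

In Example 1, fix a short interval of prices slightly below $p^M$ and take $\varepsilon$ small. A firm that draws its price uniformly from this interval undercuts all rivals in most periods. It obtains a share of $R^M$ close to $\ell/n+1-\ell$, which exceeds $1/n$. The learned behavior is therefore not an equilibrium for long-run average profits. In the terminology of Calvano et al. (2023), the collusion is spurious.

## 6 Policy Implications and Extensions

### 6.1 Policy implications

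Two natural audits would clear the firms of Theorem 1. One checks that each price was tried often in each state, which part (a) guarantees. The other imposes a random price cut and looks for retaliation, which Proposition 1 makes unlikely. Buyers in Example 1 nevertheless pay close to the monopoly price, however many firms there are.

The theorem points to the product $\alpha\log m$ as a design variable that deserves attention. It also suggests testing corrections for overestimation, such as double $Q$-learning. We do not prove that they restore competition.

### 6.2 Extensions

Adding $\kappa$ to all profits and $\kappa/(1-\delta)$ to all initial entries leaves play unchanged. Theorems 2 and 3 therefore cover Bertrand competition with no loyal customers, starting from any negative constant table.

The proof of Theorem 1 uses only a lower bound on each firm's temperature. Profits can thus be normalized firm by firm, so that theorem needs no symmetry between firms.

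## 7 Conclusion

We have shown that:

1. After long experimentation on a fine grid, patient $Q$-learners charge best-case prices with probability tending to one, whatever their initial rankings.
2. At low temperatures the same prices emerge for every discount factor, and play ends on a cycle of a random map.
3. In Bertrand markets these prices yield almost the monopoly profit, without a need for punishments.

The results have limits. The required grids are very large, so we make no quantitative claim about simulations with fifteen prices. Both regimes use tables that remain pessimistic when the firms commit. In particular, we do not cover deadlines beyond the upper bound in (2), or exploration persistent enough to violate (3). Learned punishments may matter in those cases, which remain open.

## Appendix A. Proofs of Theorem 1 and Proposition 1

The constant $\gamma_0\ge9$ is determined in Lemma 4. Given $\gamma\ge\gamma_0$, put
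$$\chi=\frac{\varepsilon}{2n},\qquad w=\min\left\{\frac{\varepsilon}{32},\ \frac{\kappa\chi e^{-(\gamma+6)}}{9(\gamma+4)}\right\},\qquad K=\frac{\kappa}{2(1-\delta)}.$$
We write $O(\omega)$ for a quantity bounded by an absolute constant times $\omega$. Choose $\omega>0$ so small that every such quantity below is at most $w$. Next choose $C$ large. By (2), we may assume that $\Lambda$ and $K/\Lambda$ are large and that
$$Ke^{-\Lambda/8}\le\omega. \tag{A1}$$

Given $\delta$ and $\Lambda$, we choose, in this order, a small $\theta>0$, a large integer $D$ divisible by four, a large integer $J$ and a large $\beta_0$. None of these depends on $m$. "Whp" means with probability tending to one as $m\to\infty$. Until Section A.5 we fix a firm $i$ and omit its index.

### A.1 Records

Divide the experimentation phase into $D$ consecutive *blocks* of equal size, up to rounding. Give each block the *length* $h=\Lambda/D$. Let $Q_{[j]}$ and $V_{[j]}$ denote values at the end of block $j$, with $j=0$ denoting the start.

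For now, cap all targets before the deadline at $K$. Lemma 1 shows that whp the cap never binds.

For each state $s$ and block $j$, take an independent list of *proposals* $(p,U)$, uniform on $\mathcal A^n\times[0,1]$. At a visit to $s$ in block $j$, continue reading this list until
$$U\le\prod_{k=1}^n\exp\big((Q^k_t(s,p^k)-K)/\beta_t\big),$$
and charge that profile. This realizes the softmax rule. Call the first $N_{s,j}$ proposals *nominal*, where the $N_{s,j}$ are independent Poisson variables with mean $hm/\alpha$.

The *slice* of a price $a$ is $\{p\in\mathcal A^n:p^i=a\}$. A *binning* divides each slice, in each block, into $B=J^{n-1}$ bins of deterministic sizes $(1+o(1))m^{n-1}/B$. The division may depend on earlier blocks.

Given a binning, the *record* $x^{s,a}$ of the entry $(s,a)$ has coordinates
$$x_{j,d}=\alpha\cdot\#\{\text{nominal proposals at }s\text{ in block }j\text{ that lie in bin }d\text{ of slice }a\}.$$
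Conditional on earlier blocks, these counts are independent Poisson variables with deterministic means $(1+o(1))\mu/\alpha$, where $\mu=h/B$. Hence they are independent over all $s,a,j,d$. We call $x_j=\sum_dx_{j,d}$ the *mass* in block $j$.

For any nonnegative array $x$, define its *cost*
$$I(x)=\sum_{j,d}\varphi(x_{j,d}\mid\mu),\qquad\varphi(X\mid\tau)=X\log(X/\tau)-X+\tau.$$
By Stirling's formula, uniformly over bounded sets of possible records,
$$\mathbb P(x^{s,a}=x)=m^{-I(x)/\gamma+o(1)}. \tag{A2}$$
A bounded set contains $m^{o(1)}$ possible records. The total mass exceeds a suitable constant with probability at most $m^{-n-3}$. It follows that
$$\mathbb P(I(x^{s,a})>b)\le m^{-b/\gamma+o(1)}\qquad(0\le b\le(n+2)\gamma). \tag{A3}$$
So whp all $m^{n+1}$ records are *admissible*, meaning that $I(x)\le(n+2)\gamma$.

If a run of blocks has length $\tau$ and mass $X$, convexity gives
$$\varphi(X\mid\tau)\le I(x). \tag{A4}$$
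For $C$ and $D$ large, every admissible array therefore has:

- mass at most $\omega/K$ in each block;
- mass at least $\Lambda/8$ in any $D/4$ consecutive blocks;
- mass at most $1/4$ in any run of length at most $\tau_0$, where $\tau_0>0$ depends only on $n$ and $\gamma$.

Finally, take targets $g_{j,d}\in[0,K]$. Start at $q=0$ and, for each block $j$ in turn, solve
$$\dot q=\sum_dx_{j,d}(g_{j,d}-q) \tag{A5}$$
for one unit of time. Let $q_j(x;g)$ be the value after block $j$. It is a weighted average of zero and the targets, and it is $K$-Lipschitz in $x$ for the $\ell^1$ norm.

**Lemma 1 (The table follows the records).** *Fix a binning. Let $E_j$ be sets of profiles, determined before block $j$, that contain at most a fraction $2\theta$ of each slice. Whp the following hold.*

*(a) Every entry stays in $[0,K-1]$ until the deadline, moves by at most $2\omega$ within a block, and is revised at least $\Lambda/(3\alpha)$ times.*

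*(b) Take any entry $(s,a)$, any $j\ge D/4$ and any targets $g$. Suppose that*
$$|\pi(p)+\delta V_{[l-1]}(p)-g_{l,d}|\le\zeta$$
*whenever $j-D/4<l\le j$ and $p\notin E_l$ lies in bin $d$ of slice $a$ in block $l$. Then $|Q_{[j]}(s,a)-q_j(x^{s,a};g)|\le\zeta+O(\omega)$.*

*Proof.* In each period, every profile has conditional probability within a factor $e^{\pm nK/\beta_0}$ of $m^{-n}$. A proposal can be rejected only if $U>e^{-nK/\beta_0}$. For $\beta_0$ large, Chernoff bounds show that whp, for all $s$ and $j$, both $N_{s,j}$ and the number of proposals read lie in the range $(1\pm\theta/4)hm/\alpha$.

The accepted and nominal proposals then differ only at positions in that range, or at earlier positions with $U>e^{-nK/\beta_0}$. For a given entry, the number of such proposals over all blocks is a sum of independent indicators with mean at most $\theta\Lambda/\alpha$. The number of its nominal proposals in the sets $E_j$ is dominated by a Poisson variable with mean $2\theta\Lambda/\alpha$. Each count exceeds $\omega/(\alpha K)$ with probability at most
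$$(2e\theta\Lambda K/\omega)^{\omega\log m/(\gamma K)}\le m^{-n-2},$$
if $\theta$ is small. So whp neither count exceeds $\omega/(\alpha K)$ for any entry.

One revision moves an entry by at most $\alpha K$. The mass bounds now give the last two claims of (a).

In a run of length at most $\tau_0$, an entry puts total weight at most $1/4+\omega/K\le1/2$ on new targets. Let $M$ be the largest entry at the start of the run, and $M'$ the largest during it. Then $M'\le\frac12M+\frac12(1+M')$, so $M'\le M+1$. If $h\le\tau_0/2$, all entries therefore stay below $K/2+2\Lambda/\tau_0+1\le K-1$. This proves (a) and shows that the cap never binds.

For (b), we modify the entry's sequence of revisions in stages.

1. Freeze $V$ at the start of each block. This changes the result by at most $2\omega$.
2. Replace the accepted proposals by the nominal ones. Each insertion or deletion changes the result by at most $\alpha K$, so the total is at most $\omega$.
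3. Replace the targets in the last $D/4$ blocks by $g$. This costs at most $\zeta+\omega$.
4. Replace the earlier targets by $g$, and the initial value by zero. This costs at most $\omega$, by (A1).
5. Equalize the weights within each block. They agree up to a factor $1-x_l$, so this costs at most $K\max_lx_l\le\omega$.

Replacing $(1-\alpha)^{x_l/\alpha}$ by $e^{-x_l}$ then gives $q_j$, with an error $o(1)$. ∎

### A.2 The records present at a state

For a nonempty $A\subseteq\mathcal A$, let $\mathcal B(A)=\{x:I(x)\le\alpha\log|A|\}$. Call a state $s$ *typical for $A$* if the Hausdorff distance in $\ell^1$ between $\{x^{s,a}:a\in A\}$ and $\mathcal B(A)$ is at most $\omega/K$.

**Lemma 2.** *The probability that $s$ is not typical for $A$ tends to zero, uniformly in $s$ and $A$. If $|A|\ge m/(2J)$, then outside an event of probability $\exp(-m^c)$, every point of $\mathcal B(A)$ is within $\omega/K$ of one of these records. Here $c>0$ does not depend on $m$.*

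*Proof.* The function $I$ is continuous and convex, with compact sublevel sets and a single zero. Hence $\{I\le b\}$ is uniformly continuous in $b\in[0,\gamma+1]$ for the Hausdorff distance. Choose $b_0\in(0,1/3)$ so that changing $b$ by at most $3b_0$ moves this set by at most $\omega/(2K)$.

Put $b=\alpha\log|A|$, so that $|A|=m^{b/\gamma}$. By (A3), all records have cost at most $b+b_0$, except with probability $m^{-b_0/\gamma+o(1)}$.

If $b<2b_0$, the records and $\mathcal B(A)$ then all lie within $\omega/(2K)$ of the zero of $I$, which suffices.

If $b\ge2b_0$, use (A2) and independence over $a$. Every possible record of cost at most $b-b_0$ occurs, except with probability $\exp(-m^{b_0/\gamma-o(1)})$. Every point of $\{I\le b-2b_0\}$ is within $o(1)$ of such a record. Both claims follow. ∎

### A.3 The states acquire a common value

Let $f_j=\min_sV_{[j]}(s)$. We will use the following fact both before and after the deadline:
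$$\text{if }y\le K\text{ and }V_t(s)\ge y\text{ for all }s,\text{ then the same holds at all later times.} \tag{A6}$$
Indeed, every target is then at least $\kappa+\delta y\ge y$. Together with Lemma 1, this gives $0\le f_j-f_{j-1}\le w$.

In the *cube binning*, the bins are given by the cubes of Assumption 1(iii). Let $r_{c,d}$ be the infimum of $\pi$ on the cube with own interval $c$ and rivals' intervals $d$. Write $q_j(c,x;f)$ for the solution of (A5) with targets $r_{c,d}+\delta f_{l-1}$ in block $l$. Put
$$\Psi_j(f)=\max_c\ \max_{I(x)\le\gamma}\ q_j(c,x;f).$$

**Lemma 3.** *Whp, for every $j\ge3D/4$, every state $s$, every interval $c$ and every grid price $a\in c$, the cube records satisfy*
$$|Q_{[j]}(s,a)-q_j(c,x^{s,a};f)|\le w,\qquad|f_j-\Psi_j(f)|\le w. \tag{A7}$$

*Proof. Step 1: most states have nearly the same value.* For this step we use a different binning. Before block $j$, sort each slice by $\pi(p)+\delta V_{[j-1]}(p)$ and cut it into $B$ consecutive bins. This quantity oscillates by more than $\omega$ in at most $K/\omega$ bins. For $J$ large, those bins fill at most a fraction $\theta$ of the slice. Let $E_j$ be their union over all slices.

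Let $g^a_{j,d}$ be the least value in bin $d$ of slice $a$, rounded down to a multiple of $\omega$. The array $g^a$ does not depend on the state. It takes at most $N_0$ values, with $N_0$ independent of $m$. Group the prices into classes according to $g^a$. By Lemma 1, for $j\ge D/4$,
$$V_{[j]}(s)=\max_aq_j(x^{s,a};g^a)+O(\omega).$$
If $s$ is typical for every class $A$, the right-hand side equals
$$\max_A\ \max_{x\in\mathcal B(A)}q_j(x;g^A)+O(\omega),$$
where $g^A$ is the common array of the class. This maximum does not depend on $s$.

The classes depend on the records, so we take a union bound over all possible classes. Fix a set $A$ and a slice, viewed as a set of $N=m^{n-1}\ge m$ states. Typicality for $A$ is independent across states. By Lemma 2, more than a fraction $\theta/N_0$ of these states are atypical with probability at most
$$2^N\,o(1)^{\theta N/N_0}\le8^{-m}.$$
There are at most $2^m$ sets and $m$ slices. So whp, in every slice, all but a fraction $\theta$ of the states are typical for every class.

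Let $\tilde f_j$ be a median of $V_{[j]}$ over all states. We have shown that, for an absolute constant $C_1$ and every $j\ge D/4$,
$$|V_{[j]}(s)-\tilde f_j|\le C_1\omega\quad\text{on all but a fraction }\theta\text{ of each slice.} \tag{A8}$$

*Step 2: no state is much lower.* Return to the cube binning. Put in $E_j$ the cubes on which $\pi$ oscillates by more than $\omega$. Add the states with $|V_{[j-1]}-\tilde f_{j-1}|>C_1\omega$, in each slice where they form at most a fraction $\theta$. These sets are determined before block $j$, and they satisfy the size condition of Lemma 1 for $J$ large. By (A8), for $j\ge D/2$ and every entry,
$$Q_{[j]}(s,a)=q_j(c,x^{s,a};\tilde f)+O(\omega).$$

Apply Lemma 2 to the grid prices in each of the $J$ intervals. For these sets, $\alpha\log|A|\to\gamma$. Whp every state has $V_{[j]}(s)\ge\Psi_j(\tilde f)-O(\omega)$. Also, more than half of the states have $V_{[j]}(s)\le\Psi_j(\tilde f)+O(\omega)$. Thus $f_j$, $\tilde f_j$ and $\Psi_j(\tilde f)$ agree within $O(\omega)$ for $j\ge D/2$.

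For $j\ge3D/4$ and admissible $x$, the first $D/2$ blocks have weight at most $e^{-\Lambda/8}$ in $q_j$. By (A1), replacing $\tilde f$ by $f$ changes $q_j$ by $O(\omega)$. This proves (A7). ∎

### A.4 Which records reach the top

The next lemma is deterministic. We work on the event of Lemmas 1 and 3 and omit $f$ from the notation.

**Lemma 4.** *Let $\gamma_0$ be large enough, depending only on $\varepsilon$ and the profit functions. Suppose that $q_D(c,x)\ge f_D-w$. Then:*

*(a) $I(x)>\gamma-\chi$;*

*(b) if $c$ contains a price that is not $\varepsilon$-monopolistic, then $I(x)>\gamma+1$.*

*Proof.* By (A7), $q_D(c,x)\ge\Psi_D-2w$. If either claim fails, we construct an array of cost at most $\gamma$ whose value is higher by more than $2w$. This contradicts the definition of $\Psi_D$.

*(a)* Suppose that $I(x)\le\gamma-\chi$. The last $\lceil1/h\rceil$ blocks have total length between $1$ and $2$. Since $\varphi(X\mid\tau)\ge X-(e-1)\tau$, their mass is at most $\gamma+4$.

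Add $\xi\mu$ to every coordinate in these blocks, where $\xi=\chi/(\gamma+4)$. The cost of a coordinate rises by at most $\xi\mu\log(1+x_{j,d}/\mu)\le\xi x_{j,d}$. So the total cost stays at most $\gamma$.

During any such block $j$, the original solution $q$ is at most $f_j+w\le f_{j-1}+2w$, by (A7). Every target is at least $\kappa+\delta f_{j-1}\ge f_{j-1}+\kappa/2$. The difference $u$ between the new and old solutions therefore satisfies
$$\dot u\ge-(x_j+\xi h)u+\xi h\kappa/4.$$
At the end, $u\ge\xi\kappa e^{-(\gamma+6)}/4>2w$.

*(b)* Here $r_{c,d}\le1-\varepsilon$ for all $d$. Suppose that $I(x)\le\gamma+1$.

*The growth of $f$.* Let $3D/4\le j'<j$ with $(j-j')h\le e^{-\sqrt\gamma}$. By (A4), a maximizer for $\Psi_j$ has mass $X\le\sqrt\gamma$ in blocks $j'+1,\dots,j$. Hence
$$f_j-w\le\Psi_j\le e^{-X}(f_{j'}+w)+(1-e^{-X})(1+f_j),$$
which gives $f_j-f_{j'}\le2e^{\sqrt\gamma}$. If $h\le e^{-\sqrt\gamma}/2$, then $f$ rises by at most $10e^{2\sqrt\gamma}$ over any run of length at most $2$ in the last quarter.

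*Profit and lag.* Put $X_l=\sum_{j>l}x_j$ and $f_{-1}=0$. Solving (A5) and summing by parts gives
$$q_D(c,x)=\delta f_{D-1}+P(c,x)-G(x),$$
where
$$P(c,x)=\sum_{j=1}^D(e^{-X_j}-e^{-X_{j-1}})\sum_d\frac{x_{j,d}}{x_j}r_{c,d},\qquad G(x)=\delta\sum_{l=0}^{D-1}(f_l-f_{l-1})e^{-X_l}.$$
Blocks of mass zero contribute nothing to $P$. The lag $G$ depends only on the block masses. We have $P(c,x)\le1-\varepsilon$, so the hypothesis implies $G(x)\le1$.

*Constants.* By Assumption 1(ii), there is $\rho\in(0,1)$ with the following property. For all large $J$, some interval $c^*$ has $r_{c^*,d}\ge1-\varepsilon/8$ in at least a fraction $\rho$ of its bins. Call these bins *lucky*. Put
$$H=\log(8/\varepsilon),\qquad E=(H+1)\log(1/\rho),\qquad v=e^{16(E+1)/\varepsilon}.$$
These constants do not depend on $\gamma$. We now construct a new array $y$ in three stages.

*First, make the distant past typical.* Call the last $\lceil3\sqrt\gamma/h\rceil$ blocks *recent*. Set $y_j=\max\{x_j,h\}$ in recent blocks and $y_j=h$ in the others. Then $\sum_j\varphi(y_j\mid h)\le\gamma+1$.

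The terms of $G$ that involve only recent masses do not increase. Every other term has $(D-l)h>3\sqrt\gamma$ and now has weight at most $e^{-(D-l)h}$. By the growth bound, these terms sum to at most
$$\sum_{k\ge\lfloor3\sqrt\gamma\rfloor}10e^{2\sqrt\gamma}e^{-k}+Ke^{-\Lambda/4}\le44e^{-\sqrt\gamma}+w\le\frac{\varepsilon}{16}$$
for $\gamma_0$ large.

*Second, remove a little mass.* From the parts of the $y_j$ that exceed $vh$, remove a total of $\varepsilon/16$, or all of it if there is less.

In the first case the cost falls by at least $(\varepsilon/16)\log v=E+1$. In the second case all $y_j\le vh$, so the remaining cost is at most $(3\sqrt\gamma+1)v\log v$. For $\gamma_0$ large, both cases give $\sum_j\varphi(y_j\mid h)\le\gamma-E$. Since all terms of $G$ are nonnegative,
$$G(y)\le e^{\varepsilon/16}\big(G(x)+\varepsilon/16\big)\le G(x)+\varepsilon/4.$$

*Third, make the final revisions lucky.* Take the shortest final run of blocks with mass at least $H$. It exists because the total mass is at least $\Lambda$. Its mass is at most $H+1$, because each $y_j\le1$.

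In this run, spread $y_j$ evenly over the lucky bins. Elsewhere spread it evenly over all bins. This adds at most $E$ to the cost, so $I(y)\le\gamma$. Moreover,
$$P(c^*,y)\ge(1-e^{-H})(1-\varepsilon/8)\ge1-\varepsilon/4.$$
Hence $q_D(c^*,y)-q_D(c,x)\ge\varepsilon/2>2w$. ∎

### A.5 Play after the deadline

Part (a) of Theorem 1 is contained in Lemma 1. For part (b), we apply the lemmas to all firms.

Call $a$ a *candidate* for firm $i$ at $s$ if its cube record is admissible and has cost above $\gamma-\chi$. If $a$ is not $\varepsilon$-monopolistic, require cost above $\gamma+1$. Candidates depend only on the nominal proposals at $s$, so they are independent across states.

After the deadline, firms charge only candidates. To see this, consider the first time $t\ge T$ at which a firm charges $a$ at $s$. That entry has not changed since the deadline, and it is the largest in its row. By (A6) it is at least $f_D$. Lemmas 3 and 4 now apply.

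Draw an edge $s\to p$ if each $p^i$ is a candidate for firm $i$ at $s$. Call $p$ *bad* if it is not $\varepsilon$-monopolistic. We claim that, uniformly in $s$ and $p$,
$$\mathbb P(s\to p)\le m^{-n+(n\chi-\mathbf 1\{p\text{ bad}\})/\gamma+o(1)}. \tag{A9}$$

The $n$ relevant records share only those proposals that agree with $p$ in at least two coordinates. Their number is Poisson with mean $m^{-1+o(1)}$. It exceeds $n+1$ with probability at most $m^{-n-2+o(1)}$. Otherwise, deleting them changes the cost of each admissible record by $o(1)$. After deletion the $n$ records are independent, and each satisfies (A3). This proves (A9).

The edges of a simple cycle leave distinct states, so they are independent. The expected number of simple cycles of length $k$ with more than $\varepsilon k$ bad profiles is therefore at most
$$m^{nk}\,m^{k(-n+n\chi/\gamma+o(1))}\,m^{-\varepsilon k/\gamma}=m^{-k(\varepsilon/(2\gamma)-o(1))}.$$
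The sum over $k\ge1$ tends to zero. So whp there is no such cycle.

Every finite walk decomposes into simple cycles and a path with at most $m^n$ vertices. Any $H$ consecutive periods after the deadline therefore contain at most $\varepsilon H+m^n$ bad profiles. This proves Theorem 1. ∎

### A.6 Proof of Proposition 1

By (A3), a given state has a candidate that is not $\varepsilon$-monopolistic with probability at most $nm^{-1/\gamma+o(1)}$. These events are independent across states. Hoeffding's inequality and a union bound show that whp, for every $i$ and $p^{-i}$, at most $\varepsilon m$ of the states $(a,p^{-i})$ have such a candidate.

Property (A6) holds for a firm whatever the other firms charge. So the rivals of $i$ charge only candidates, whatever $i$ does after the deadline. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

From any scores, select a top-scoring price for each firm. All firms repeat these prices forever with probability at least
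$$\prod_{k\ge0}(1+me^{-\eta\kappa k})^{-n}>0.$$
By Lévy's zero–one law, the score process almost surely ends by repeating one profile.

Along any fixed history of length $H$, an entry of the $Q$-table equals $\alpha$ times the profit accumulated at that entry, up to an error of order $\alpha^2$. Thus $Q_t/\beta_t$ converges to the scores of the limit market. In particular, the law of the first $H$ profiles converges.

Fix $\Delta>1$. Call a history *settled* if it ends on a cycle of states with the following property: at each state of the cycle, each firm's price in the next state leads all its other scores by at least $\Delta$. In the limit market, the probability of being settled after $H$ periods tends to one as $H\to\infty$.

Fix a settled history of length $H$, and suppose that the $Q$-learners continue along its cycle. The unused entries do not change, and they are below $\kappa/4$ for small $\alpha$. Every target is at least $\kappa$. So an entry on the cycle that starts at $Q$ is at least $\min\{Q+k\alpha\kappa/2,\ \kappa/2\}$ after $k$ further revisions. Since $\beta_t\le\beta_H\le2\alpha/\eta$ for small $\alpha$, its lead divided by $\beta_t$ is at least
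$$\min\{\Delta-1+k\eta\kappa/4,\ \kappa/(4\beta_t)\}.$$

The probability of leaving the cycle before the deadline is therefore at most
$$\frac{n\,m^{n+1}e^{1-\Delta}}{1-e^{-\eta\kappa/4}}+nm\sum_{t<T}e^{-\kappa/(4\beta_t)}.$$
Greedy play continues along the cycle. The first term also bounds the probability that the limit market leaves it. Let $\alpha\to0$, then $H\to\infty$, then $\Delta\to\infty$. ∎

### B.2 Proof of Theorem 3

Put $\vartheta=\varepsilon/8$, $L=\sqrt{2\eta\log m}$ and $\lambda(b)=e^{-bL}/\eta$. The hypotheses give
$$L\to\infty,\qquad L/\eta\to\infty,\qquad L=o(\log m).$$

**Clocks.** For each firm, give each price $a$ independent standard exponential variables $E_{a,0},E_{a,1},\dots$. After its $j$th use, the price waits $E_{a,j}e^{-z(a)}$ before it rings again, with the first wait starting at time zero. In each round the firm uses the price with the earliest pending ring, and its clock moves to that time.

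By memorylessness, this realizes the score process. The clock increments are $\xi_r/Z_r$, where the $\xi_r$ are independent standard exponentials and $Z_r=\sum_ae^{z(a)}$ at the start of round $r$.

If a price never earns more than $g\le1$, its $k$th ring is no earlier than $S_k=\sum_{j<k}E_{a,j}e^{-\eta gj}$. Bounding the joint density of the summands gives
$$\mathbb P(S_k\le\lambda)\le\frac{\lambda^k}{k!}e^{\eta gk(k-1)/2}.$$
Using $k!\ge(k/e)^k$, we obtain
$$\mathbb P(S_k\le\lambda(b))\le e^{-bLk/2}\qquad\text{if }\eta k\ge e\text{ and }\eta g(k-1)\le bL. \tag{B1}$$
For fixed $b>0$ and $k=\lceil bL/(\eta g)\rceil$, this bound is at most $m^{-b^2/g}$.

**Step 1: all firms remain diffuse for a while.** Put $b_1=1+\vartheta^2/4$ and $\lambda_1=\lambda(b_1)$. Let $k_a$ be the number of $k\ge1$ with $S_k\le\lambda_1$, computed with $g=1$. By (B1), whp all $k_a<\lceil b_1L/\eta\rceil$.

Prices with $\eta k_a<e$ contribute at most $e^em$ to $\sum_ae^{\eta k_a}$. The other prices below that bound contribute an expected amount of at most
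$$m\sum_{k\ge1}e^{-k(b_1L/2-\eta)}=o(m).$$
So whp $m\le Z_r\le16m$ while the clock is at most $\lambda_1$.

Let $N=\lfloor m\lambda_1/2\rfloor$, which tends to infinity. By the law of large numbers, whp every firm's clock after $N$ rounds lies in $[\lambda_1/40,\lambda_1]$, and $Z_r\le16m$ throughout these rounds.

**Step 2: some price gains a large score.** Fix a firm $i$ and put $g'=1-\vartheta^2/4$. By Assumption 1(ii), $\pi^i>g'$ on a box. Scores are nonnegative. So whenever all rivals have $Z_r\le16m$, their prices lie in their sides of the box with conditional probability at least a constant $\rho>0$.

When firm $i$ uses $a$ for the $(j+1)$th time, generate the rivals' prices from a new uniform variable $U_{a,j}$, listing the profiles in the box first. This leaves the joint law of play and of firm $i$'s clocks unchanged.

Put $k=\lceil(1-\vartheta)L/(\eta g')\rceil$. For each price $a$ in firm $i$'s side of the box, consider the event
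$$F_a=\left\{U_{a,j}\le\rho\ \text{ and }\ E_{a,j}\le\frac{\lambda_1}{80k}e^{\eta g'j}\ \text{ for all }j<k\right\}.$$
These events are independent. The bounds on $E_{a,j}$ are at most one, so
$$\begin{aligned}-\log\mathbb P(F_a)&\le k\big(b_1L+\log(160\eta k/\rho)\big)-\tfrac12\eta g'k(k-1)\\&=(1+o(1))\,\frac{2b_1(1-\vartheta)-(1-\vartheta)^2}{g'}\,\log m.\end{aligned}$$
The numerator is at most $1-\vartheta^2/2<g'$. A fixed positive fraction of the $m$ prices lies in the box, so whp some $F_a$ occurs. Take the first such $a$.

On the event of Step 1, induction on $j\le k$ shows that the $j$th use of $a$ occurs by clock time $j\lambda_1/(80k)$. It therefore falls within the first $N$ rounds and earns more than $g'$. The score of $a$ thus reaches $(1-\vartheta)L$ by clock time $\lambda_1/80$.

**Step 3: the clock stays small forever.** Every later use of $a$ earns at least $\kappa$. Its remaining waiting times therefore sum to at most
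$$e^{-(1-\vartheta)L}\sum_{j\ge0}E_{a,k+j}\,e^{-\eta\kappa j}.$$
These exponential variables are independent of the choice of $a$. The expectation is at most
$$e^{-(1-\vartheta)L}\left(1+\frac1{\eta\kappa}\right)=o\big(\lambda(1-2\vartheta)\big).$$
Also $\lambda_1=o(\lambda(1-2\vartheta))$. The firm's clock never passes the pending ring of $a$. So whp it stays below $\lambda(1-2\vartheta)$ forever.

**Step 4: only monopolistic prices are used infinitely often.** A price that is not $\varepsilon$-monopolistic earns at most $g=1-\varepsilon$. If it is used infinitely often, Step 3 requires $S_k\le\lambda(1-2\vartheta)$ for every $k$. By (B1), the probability that any such price meets this requirement is at most
$$m^{1-(1-2\vartheta)^2/(1-\varepsilon)}.$$
This tends to zero, because $(1-2\vartheta)^2\ge1-\varepsilon/2$. A union bound over firms shows that the $\nu_{m,\eta}$-probability $u_m$ of a profile that is not $\varepsilon$-monopolistic tends to zero.

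**Step 5: cycles.** Distinct profiles $s_1,\dots,s_k$ form a cycle of $\Phi$, in that order, with probability $\prod_j\nu_{m,\eta}(s_j)$. Consider the cycles of length $k$ in which more than $\varepsilon k$ profiles are not $\varepsilon$-monopolistic. Their expected number is at most
$$\mathbb P\big(\mathrm{Bin}(k,u_m)>\varepsilon k\big)\le(2u_m^{\varepsilon})^k.$$
The sum over $k\ge1$ tends to zero. ∎
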